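\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\newcommand{\Nw}{\mathcal N}
\newcommand{\Sw}{\mathcal S}
\newcommand{\Mw}{\mathcal M}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Senior debt and the number of evolutionary stable strategies\\ in a financial network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the financial network of Saha and Kavitha, in which agents choose between risky and less risky investments by imitating whoever had the better return. As in their work, the returns are those of the large-network limit, and ties favour the less risky strategy. For binomial shocks, they showed that perfect information leads to pure limits when the senior debt can be paid even after the worst shock. They conjectured that their description of the dynamics persists for larger debts.

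We determine exactly how far this result extends, over all bounded shock distributions with a unique median above the borrowing rate. Fix the fraction $\alpha$ of their funds that risky agents lend to each other, and a normalized senior debt. The largest possible number of mixed evolutionary stable strategies (ESS) is then zero, one or infinity, and we compute the three regions. For $\alpha>1/2$ the original assumption suffices for all these distributions and cannot be relaxed at all, even for binomial shocks, so the conjecture fails. For $\alpha\le 1/2$ it can be relaxed up to an explicit threshold and no further. Finally, in an explicit part of the third region, every smooth imitation probability with values in $(0,1)$ is realized exactly by some network.
\end{abstract}

\noindent\textbf{Keywords:} Evolutionary stable strategy, Replicator dynamics, Clearing vector, Senior debt, Financial network.

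\noindent\textbf{JEL Classification:} C73, G11.

\section{Introduction}

We consider a financial network with two kinds of agents. Less risky agents lend a part of their wealth and place the rest in a risk-free asset. Risky agents borrow from both groups, lend to one another, and invest in a risky asset. After every round each agent pays a senior debt (taxes, deposits, operating costs), and the remaining liabilities are cleared as in \cite{EN}. A few agents then compare returns with randomly met agents and copy the more successful strategy. The composition of the population determines how far the shocks spread, and this determines the next composition. We ask whether the two strategies can coexist in the long run.

The model is due to Saha and Kavitha \cite{SK20,SK22}, who analyse it using the large-network limits of \cite{KSJ,SK21}. In \cite{SK20} mixed limits arise when agents estimate mean returns from large samples, and the authors observe that a single comparison seems never to produce one. In \cite{SK22} they show that, with single comparisons, a mixed limit requires erroneous observations. That result has two assumptions. The shocks are binomial, and the senior debt $v$ is at most $w(1+d)$, where $w$ is the initial wealth and $d$ is the worst rate of return. The authors conjecture that the same description of the dynamics holds for $w(1+d)<v<w(1+u)$, where $u$ is the upward rate.

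Among related works, \cite{VDKR} proves convergence of two-action turn-by-turn dynamics with linear utilities and identifies limits at discontinuities. In \cite{Loginov} the rule of copying the better realized payoff is studied in matrix games, where non-degenerate two-strategy games have at most one interior rest point. Urn theory \cite{HLS,Pemantle} describes the limits of such processes once the drift is given. These works do not say which drifts a clearing mechanism can generate. We know of no earlier answer for this network beyond the binomial cases of \cite{SK20,SK22}.

The current paper finds the exact range of validity of the pure-limit result. We retain the limit returns and the tie rule of \cite{SK22}, and assume perfect information. We allow every bounded shock distribution with a unique median above the borrowing rate $r_b$. The answer depends upon the fraction $\alpha$ of their funds that risky agents lend to each other, and upon
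\begin{equation}\label{rho}
\rho:=\frac{v-w(1+d)}{w(r_b-d)} .
\end{equation}
The assumption of \cite{SK22} is $\rho\le0$. Table \ref{tab} gives the largest number of mixed ESS among the networks with given $(\alpha,\rho)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|}\hline
 & $\rho\le0$ & $0<\rho\le\rho_c(\alpha)$ & $\rho_c(\alpha)<\rho<1$ & $\rho\ge1$\\ \hline
$\alpha\le1/2$ & $0$ & $0$ & $\infty$ & $1$\\ \hline
$\alpha>1/2$ & $0$ & $1$ & $\infty$ & $1$\\ \hline
\end{tabular}
\caption{Largest number of mixed ESS. Here $\rho_c=1/2$ for $\alpha\le2\sqrt3-3\approx0.464$, and $\rho_c=\alpha/(2-\alpha)$ for $\alpha\ge1/2$. In between, $\rho_c$ is given by \eqref{H}--\eqref{rhoc}.}\label{tab}
\end{table}

Wherever the entry is zero, the random dynamics converge almost surely to a pure limit. Wherever it is not, there is already a binomial network with a mixed ESS, and a large population started near that ESS converges to it with high probability. Thus the binomial assumption can be removed, while the bound on the senior debt is sharp precisely when $\alpha>1/2$. We also show that for $1/2<\alpha<\rho<1$, the probability that the less risky strategy wins a comparison can be any $C^2$ function from $[0,1]$ to $(0,1)$.

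For the upper bounds we show that the loss rate of a general network is supported from below by that of a binomial network. For the examples we solve the clearing equation backwards: we prescribe the losses and recover the shock distribution. This uses the familiar fact that a distribution is the second derivative of its option prices \cite{BL}.

\head{Organization:} Sections \ref{model} and \ref{asym} describe the network and reduce its limit system. Section \ref{dyn} treats the random dynamics. The main result is in Section \ref{ess}, and the realization of arbitrary dynamics is in Section \ref{univ}. Section \ref{num} has a numerical counterexample to the conjecture. The proofs are in the Appendix.

\section{Finance Network}\label{model}

We recall one round of the model of \cite{SK22}. A fraction $\epsilon\in(0,1)$ of the agents form the less risky group $G_1$, and the others form the risky group $G_2$. Every agent has wealth $w>0$ and senior debt $v\ge0$.

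\head{Two strategies:} An agent of $G_1$ invests $w\epsilon$ at the risk-free rate $r_s$ and lends $w(1-\epsilon)$ to $G_2$ at rate $r_b$. An agent of $G_2$ lends a fraction $\alpha\in(0,1)$ of its own and borrowed funds within $G_2$. It invests the remainder, which equals $w(1+\epsilon)$, at a random rate $Z$. These rates are i.i.d.\ across agents and rounds. Its investment proceeds and its liability are
\[
K=w(1+\epsilon)(1+Z),\qquad y=\frac{w(\epsilon+\alpha)(1+r_b)}{1-\alpha}.
\]

\head{Shocks:} Throughout the paper, a \emph{network} is a choice of parameters and of a law of $Z$ that satisfies the following.
\begin{enumerate}
\item[\bf A.] We have $-1\le d<r_s\le r_b$. The rate $Z$ is bounded, $Z\ge d$, and $Z$ has a unique median $u>r_b$. That is, $P(Z\le z)<1/2$ for $z<u$, and $P(Z\le z)>1/2$ for $z>u$.
\end{enumerate}
The network is \emph{binomial} if $P(Z=u)=\delta\in(1/2,1)$ and $P(Z=d)=1-\delta$.

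\head{Returns and clearing:} Let $c_\epsilon=\alpha(1+\epsilon)/(\alpha+\epsilon)<1$. In the limit system of \cite[Section 3]{SK22}, the mean amount cleared by a risky agent is the unique solution of
\begin{equation}\label{clear}
\bar x^\infty=E\big[\min\{(K+c_\epsilon\bar x^\infty-v)^+,\,y\}\big],
\end{equation}
and the returns of the two groups are
\begin{equation}\label{returns}
R^1=\Big(w\epsilon(1+r_s)+\frac{(1-\alpha)(1-\epsilon)}{\alpha+\epsilon}\bar x^\infty-v\Big)^+,\qquad
R^2=(K+c_\epsilon\bar x^\infty-v-y)^+ .
\end{equation}
Following \cite{SK22}, we take \eqref{returns} as the returns in every round. We write $P_d$ for the probability that a risky agent clears less than $y$, and
\[
q_\epsilon:=P(R^1\ge R^2).
\]

\section{Asymptotic approximation in reduced form}\label{asym}

The limit system simplifies in the variable $s=\epsilon/(1+\epsilon)\in(0,1/2)$. Put
\begin{gather*}
A=\frac{\alpha}{1-\alpha},\qquad a=1-A,\qquad g=g(s)=2s-a,\qquad b=1+r_b,\qquad \Delta=r_b-r_s,\\
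e=b-\frac vw,\qquad \eta=\frac vw-1-d,\qquad Y=1+Z-\frac vw,\qquad m=1+u-\frac vw .
\end{gather*}
Then $\rho=\eta/(e+\eta)$. Assumption \textbf{A}, together with $v\ge0$, is equivalent to
\begin{equation}\label{adm}
b\ge\max\{e,e+\eta\},\quad 0\le\Delta<e+\eta,\quad Y\ge-\eta\ \text{ bounded, with unique median } m>e .
\end{equation}
Define the loss per unit lent, $\lambda(s)=b(1-\bar x^\infty/y)$, and
\begin{equation}\label{levels}
\theta=es+A\lambda,\qquad \chi=e-s\Delta+g\lambda,\qquad \Lambda=\max\{\theta,\chi\}.
\end{equation}

\begin{lemma}\label{reduce}
\begin{enumerate}
\item[a)] The function $\lambda$ is continuous, has values in $[0,b]$, and is the unique solution of
\begin{equation}\label{fp}
(A+s)\lambda=E\big[\min\{(es+A\lambda-Y)^+,\,(A+s)b\}\big].
\end{equation}
\item[b)] We have $R^1=w(1+\epsilon)(\chi-\theta)^+$ and $R^2=w(1+\epsilon)(Y-\theta)^+$. Further, $P_d=P(Y<\theta)$ and $q_\epsilon=P(Y\le\Lambda)$. In particular, $q_\epsilon<1/2$ if and only if $\Lambda<m$, and $q_\epsilon>1/2$ if $\Lambda>m$.
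\item[c)] The sign of $\theta(s)-m$ is that of $AB(s)-Q(s)$, where
\[
B(s)=E\big[\min\{(m-Y)^+,(A+s)b\}\big],\qquad Q(s)=(A+s)(m-es).
\]
\end{enumerate}
\end{lemma}

We call the term $(A+s)b$ in \eqref{fp} the \emph{cap}. It binds for the agents that pay nothing to their creditors, and it is inactive when $\theta+\eta\le(A+s)b$.

Multiplying $b,e,\eta,\Delta$ and $Y$ by a positive constant preserves \eqref{adm}, $\rho$ and $q$. For $\rho<1$ we have $e>0$, and so we may normalize
\begin{equation}\label{norm}
e=1,\qquad \eta=\rho/(1-\rho).
\end{equation}
Conversely, any example built in these units can be rescaled to a prescribed $r_b$.

\section{Financial Replicator Dynamics}\label{dyn}

\noindent\textbf{Dynamics:} We use the dynamics of \cite{SK22} with perfect information. In round $t$ there are $n(t)$ agents, of whom a fraction $\epsilon_t$ are in $G_1$. After the round, $\Nw_t$ new agents each sample two agents. Also, $\Sw_t$ distinct, uniformly chosen existing agents each compare themselves with one sampled agent. All samples are uniform and independent.

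If the two compared agents are in the same group, their strategy is adopted. Otherwise the less risky strategy is adopted exactly when $R^1\ge R^2$. The pairs $(\Nw_t,\Sw_t)$ are i.i.d., bounded and independent of the shocks and samples, with $E[\Nw]>0$ and $\Sw_t\le n_0:=n(0)$.

\head{Analysis:} Let $\mathcal G_t$ be generated by the history before round $t$ and the whole sequence $\{(\Nw_k,\Sw_k)\}_k$. A new agent joins $G_1$ with probability $\epsilon_t^2+2\epsilon_t(1-\epsilon_t)q_{\epsilon_t}$. A revising agent changes $|G_1|$ by $\epsilon_t(1-\epsilon_t)(2q_{\epsilon_t}-1)$ on average. Hence
\begin{equation}\label{sa}
\epsilon_{t+1}=\epsilon_t+\frac{\Nw_t+\Sw_t}{n(t+1)}\,h(\epsilon_t)+\Mw_{t+1}-\Mw_t,\qquad h(\epsilon):=\epsilon(1-\epsilon)(2q_\epsilon-1),
\end{equation}
with $h(0)=h(1)=0$. Here $\Mw$ is a $\mathcal G_t$-martingale with $\Mw_0=0$ and $|\Mw_{t+1}-\Mw_t|\le C/n(t+1)$.

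Suppose that a fraction $x$ of mutants use the mixed strategy $\epsilon$ and the others use $\epsilon^*$. With the utilities of \cite[Section 5]{SK22}, the advantage of the mutants is $(\epsilon-\epsilon^*)(2q_{\epsilon_x}-1)$, where $\epsilon_x=x\epsilon+(1-x)\epsilon^*$. Evolutionary stability requires this to be negative for each $\epsilon\ne\epsilon^*$ and all small $x>0$. For interior points it therefore reads as follows.

\begin{definition}\label{defess}
A point $\epsilon^*\in(0,1)$ is a mixed ESS if there are $\epsilon_-<\epsilon^*<\epsilon_+$ such that $q>1/2$ on $(\epsilon_-,\epsilon^*)$ and $q<1/2$ on $(\epsilon^*,\epsilon_+)$.
\end{definition}

The next lemma connects the sign of $q-1/2$ with the random trajectory. Its proof adapts standard arguments for urns \cite{HLS,Pemantle}.

\begin{lemma}\label{conv}
In every network, $\epsilon_t$ converges almost surely. Further:
\begin{enumerate}
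\item[a)] If $q<1/2$ on $(0,\bar\epsilon)$ and $q>1/2$ on $(\bar\epsilon,1)$ for some $\bar\epsilon\in[0,1]$, then the limit is in $\{0,1\}$ almost surely.
\item[b)] If $\epsilon^*$ is a mixed ESS, then $P(\epsilon_t\to\epsilon^*)\to1$ as $n_0\to\infty$, uniformly for $\epsilon_0$ in compact subsets of $(\epsilon_-,\epsilon_+)$.
\end{enumerate}
\end{lemma}

\section{Limit points and ESS}\label{ess}

We first define the critical senior debt. For $\alpha\le1/2$ and $a/2<s<1/2$, let
\begin{equation}\label{H}
H(s)=\min\Big\{\frac{2}{A+2s},\ \frac{2s^2-a}{sg^2}\Big\}-\frac{a}{sg},\qquad
\eta^*=\inf\Big\{\frac1{H(s)}-s:\ H(s)>0\Big\},
\end{equation}
with $\inf\emptyset=\infty$. Set
\begin{equation}\label{rhoc}
\rho_c(\alpha)=\frac{\eta_c}{1+\eta_c},\qquad
\eta_c=\begin{cases}\min\{1,\eta^*\}&\text{if }\alpha\le1/2,\\ A/2&\text{if }\alpha>1/2.\end{cases}
\end{equation}

\begin{lemma}\label{values}
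We have $\rho_c=1/2$ for $\alpha\le2\sqrt3-3$, and $\rho_c=\alpha/(2-\alpha)$ for $\alpha\ge1/2$. In between, $1/3\le\rho_c\le1/2$.
\end{lemma}

We now state the main result (proof in the Appendix).

\begin{theorem}\label{main}
Fix $\alpha\in(0,1)$ and $\rho\in\mathbb R$, and consider the networks that satisfy \textbf{A} and have these two values.
\begin{enumerate}
\item[a)] Suppose that $\rho\le0$, or that $\alpha\le1/2$ and $\rho\le\rho_c(\alpha)$. Then every network has a threshold $\bar\epsilon\in[0,1]$ with $q<1/2$ on $(0,\bar\epsilon)$ and $q>1/2$ on $(\bar\epsilon,1)$. In particular, it has no mixed ESS.
\item[b)] Suppose that $\rho\ge1$, or that $\alpha>1/2$ and $0<\rho\le\rho_c(\alpha)$. Then every network has at most one mixed ESS.
\item[c)] If $\rho_c(\alpha)<\rho<1$, some network has infinitely many mixed ESS.
\item[d)] For every $(\alpha,\rho)$ not covered by (a), some binomial network with $w(1+d)<v<w(1+u)$ has a mixed ESS. When $\alpha>1/2$ and $0<\rho<1$, one can prescribe any $w,v,d,r_b$ satisfying \eqref{rho}, and take $\delta$ arbitrarily close to $1$.
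\end{enumerate}
\end{theorem}

Together with Lemma \ref{conv}, this gives the exact range of the pure-limit result.

\begin{cor}
The dynamics converge almost surely to a point of $\{0,1\}$, for every network with given $(\alpha,\rho)$ and every initial population, if and only if $(\alpha,\rho)$ is as in Theorem \ref{main}(a). The same equivalence holds within the class of binomial networks.
\end{cor}

\head{Remarks:} i) The conjecture in \cite[Section 4]{SK22} extends an ODE in which $q_\epsilon=1-\delta$ below a threshold and $q_\epsilon=1$ above it. Under \textbf{A}, part (a) confirms this form for $\alpha\le1/2$ and $0<\rho\le\rho_c$. Part (d) refutes it for every other pair with $\rho>0$.

ii) The jump at $\alpha=1/2$ has a simple cause. When less risky agents are rare, each of them lends about $w$, while each risky agent lends about $Aw$. Credit losses thus hurt the risky agents more exactly when $\alpha>1/2$. If $v\le w(1+d)$, these losses vanish as $\epsilon\to0$. With any larger senior debt they persist, and they can allow the less risky strategy to invade.

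iii) Our examples for $\rho\ge1$, and for $\alpha\le1/2$ with $\rho>1/2$, use the tie rule of \cite{SK20,SK22}: at their ESS both returns are zero. In all the other examples $R^1>0$ near the ESS that we construct.

\section{Arbitrary dynamics may emerge}\label{univ}

For a somewhat larger senior debt one can prescribe the entire function $q$.

\begin{theorem}\label{universal}
Let $1/2<\alpha<\rho<1$, let $\pi:[0,1]\to(0,1)$ be twice continuously differentiable, and let $\gamma>0$. There is a network satisfying \textbf{A}, with these values of $\alpha$ and $\rho$, such that
\[
q_\epsilon=\pi(\epsilon),\qquad P_d\le\gamma,\qquad R^1>0\qquad\text{for all }\epsilon\in(0,1).
\]
\end{theorem}

\noindent\textbf{Remarks:} i) Every closed set is the zero set of a smooth function. So the interior rest points can form any relatively closed subset of $(0,1)$, even though defaults are arbitrarily rare. The set of mixed ESS can likewise be any prescribed finite subset of $(0,1)$.

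ii) Take $\pi\equiv1/2$, with one new agent in each round and no switching. The new agent joins $G_1$ with probability $\epsilon_t$, and so the network is exactly a P\'olya urn. If both groups are present initially, the limit has a Beta distribution and is almost surely not pure.

\section{Numerical Observations}\label{num}

We give one binomial counterexample, which can be checked by hand. Take
\[
w=100,\quad v=80,\quad \alpha=\delta=0.95,\quad (u,r_b,r_s,d)=(0.11,\ 0.10,\ 0.02,\ -0.6).
\]
Here $w(1+d)<v<w(1+r_s)$, and the mean risky rate $0.0745$ exceeds $r_s$. We have $A=19$, $e=0.3$, $\eta=0.4$, $m=0.31$ and $\Delta=0.08$. The function
\[
\lambda(s)=\frac{0.015s+0.02}{18.05+s}
\]
gives $0<\theta<0.18<m$ and solves \eqref{fp} with the cap inactive. Further,
\[
(18.05+s)(\chi-m)=0.1795-1.144s-0.05s^2 .
\]
The right side has one zero in $(0,1/2)$, which corresponds to $\epsilon^*\approx0.1846$. Thus $q_\epsilon=1$ below $\epsilon^*$ and $q_\epsilon=1-\delta$ above it, the reverse of the conjectured order (see Table \ref{tabnum}).

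\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}\hline
$\epsilon$ & $0.1$ & $\epsilon^*$ & $0.5$\\ \hline
$R^1$ & $29.09$ & $28.42$ & $25.93$\\ \hline
$R^2$ after an upward move & $28.64$ & $28.42$ & $27.62$\\ \hline
\end{tabular}
\caption{Returns in the counterexample. After a downward move $R^2=0$.}\label{tabnum}
\end{table}

By Lemma \ref{conv}(b), from any interior initial fraction the dynamics converge to $\epsilon^*$ with probability tending to one as $n_0\to\infty$. At this limit about $4\%$ of all the agents default in each round.

\section{Conclusions}

We studied imitation with perfect information in the limit network of \cite{SK22}, for bounded shocks with a unique median above the borrowing rate. Whether pure limits are guaranteed is decided by the senior debt and the lending among risky agents, and binomial shocks are already a worst case. When risky agents lend more than half of their funds, the condition $v\le w(1+d)$ is sharp. Otherwise the senior debt can cover between a third and a half of the gap from $w(1+d)$ to $w(1+r_b)$ before a mixed ESS becomes possible. We have not treated erroneous observations, departure of defaulters, or clearing on a finite graph.

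\section{Appendix}

\subsection{Details of the reduction and of the dynamics}

\noindent\textbf{Proof of Lemma \ref{reduce}:} We have $y=w(1+\epsilon)(A+s)b$, $c_\epsilon=A/(A+s)$ and $1/(1+\epsilon)=1-s$. Therefore $c_\epsilon\bar x^\infty=w(1+\epsilon)A(b-\lambda)$, and
\[
K+c_\epsilon\bar x^\infty-v-y=w(1+\epsilon)(Y-\theta).
\]
This gives $R^2$ and $P_d$. Subtracting \eqref{clear} from $y$ gives \eqref{fp}. The expression inside $R^1$ equals
\begin{equation}\label{R1}
w\big[e-\epsilon\Delta-(1-\epsilon)\lambda\big]=w(1+\epsilon)\big[e(1-s)-s\Delta-(1-2s)\lambda\big]=w(1+\epsilon)(\chi-\theta).
\end{equation}
So $R^2\le R^1$ if and only if $Y\le\theta+(\chi-\theta)^+=\Lambda$, which proves (b).

Equation \eqref{fp} says that $\theta$ is a fixed point of
\[
J_s(x)=es+A\,E\big[\min\{(x-Y)^+/(A+s),\,b\}\big].
\]
This map is continuous in $s$ and is a contraction with modulus $A/(A+s)$. Uniqueness and continuity follow. Also $J_s(x)-x$ is strictly decreasing, so $\theta-m$ has the sign of $J_s(m)-m=(AB-Q)/(A+s)$. \eop

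\noindent\textbf{Proof of Lemma \ref{conv}:} We condition on $\{(\Nw_k,\Sw_k)\}_k$. Almost surely $n(t)/t\to E[\Nw]$. Hence $\Mw$ converges, the steps of $\epsilon_t$ tend to zero, and $\sum_t\Nw_t/n(t+1)=\infty$.

By Lemma \ref{reduce}, every open interval of $(0,1)$ contains a subinterval on which $h\le0$ or $h\ge0$ throughout. By \eqref{sa}, this subinterval is crossed against that sign only finitely often. Thus $\epsilon_t$ converges.

Suppose that $q-1/2$ has a constant strict sign on an open interval. Since $q$ is a monotone function of the continuous function $\Lambda$, $|h|$ is bounded away from zero on compact subintervals. The limit cannot lie in this interval, as the sum of the drifts would diverge.

\head{Part (b).} By dominated convergence, $\sum_tn(t)^{-2}\to0$ almost surely as $n_0\to\infty$. Fix a small $\tau>0$. By Doob's inequality, $\sup_t|\Mw_t|<\tau$ with probability tending to one. For large $n_0$ all the steps are smaller than $\tau$. Since the drift points towards $\epsilon^*$, the path then stays within $3\tau$ of the segment joining $\epsilon_0$ and $\epsilon^*$. Its limit is in $(\epsilon_-,\epsilon_+)$, and so equals $\epsilon^*$.

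\head{Part (a).} It remains to exclude the limit $\bar\epsilon$ when $0<\bar\epsilon<1$. Put $X_t=\epsilon_t-\bar\epsilon$, so that $X_th(\epsilon_t)\ge0$. Given everything else in a round, the first new agent joins $G_1$ with probability at least $\epsilon_t^2$, and joins $G_2$ with probability at least $(1-\epsilon_t)^2$. This bounds the conditional variance from below. So there is $c>0$ such that, while $|X_k|$ is small,
\[
E[X_{k+1}^2-X_k^2\mid\mathcal G_k]\ge c\,1_{\{\Nw_k\ge1\}}\,n(k+1)^{-2}.
\]
Let $8r_t^2$ be the sum of the right side over $k\ge t$, and let $V_t=C^2\sum_{k\ge t}n(k+1)^{-2}$. By the law of large numbers, $tr_t^2$ and $tV_t$ have positive finite limits. For large $t$, all later steps are thus smaller than $r_t$.

Let $\sigma$ be the first $k\ge t$ with $|X_k|\ge r_t$. On $\{\sigma>t\}$, summing the last display up to $\sigma$ gives $8r_t^2P(\sigma=\infty\mid\mathcal G_t)\le4r_t^2$. Hence $P(\sigma<\infty\mid\mathcal G_t)\ge1/2$.

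A martingale $U$ with $U_0=0$ and variance at most $V$ satisfies $P(\sup U\ge x)\le V/(V+x^2)$, by Doob's inequality for $(U+V/x)^2$. So, with conditional probability at least $r_t^2/(4V_t+r_t^2)$, the martingale $\Mw_k-\Mw_\sigma$ never moves by $r_t/2$ in the direction of $\bar\epsilon$. On this event $|X_k|\ge r_t/2$ for all $k\ge\sigma$, because the drift points outwards. Thus $P(X_k\not\to0\mid\mathcal G_t)$ stays bounded away from zero, and L\'evy's zero--one law completes the proof. \eop

\noindent\textbf{Proof of Lemma \ref{values}:} The case $\alpha>1/2$ is immediate. Let $\alpha\le1/2$, so that $a\ge0$. Since $0<g\le A+2s$,
\[
\frac2{A+2s}-\frac2{1+2s}=\frac{2a}{(A+2s)(1+2s)}\le\frac a{sg}.
\]
Hence $H(s)\le1/(s+1/2)$, with equality if $a=0$. So $\eta^*\ge1/2$, with equality at $\alpha=1/2$.

Next, $H(s)\le1/(1+s)$ whenever
\[
p(s,a):=sg^2-(1+s)(2s^2-a-ag)=2s^3-2(1+a)s^2+3as+a-a^2
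\]
is non-negative. This polynomial is concave in $a$. For $0\le s\le1/2$ and $a_0=1-\sqrt3/2$,
\[
p(s,1)=s(2s^2-4s+3)\ge0,\qquad p(s,a_0)=(\tfrac12-s)\big(s(1-2s+2a_0)+\tfrac12-2a_0\big)\ge0 .
\]
Thus $\eta^*\ge1$ for $a\ge a_0$, that is, for $\alpha\le2\sqrt3-3$. \eop

\subsection{Proofs of the upper bounds}

From here on we use the normalization \eqref{norm} whenever $\rho<1$. For $0\le F\le1/2$ and real $k$, put
\[
M=s+k,\qquad T=A(1-F)+s,\qquad \lambda_{F,k}(s)=\frac{FM}{T},\qquad \Gamma=sg\Big(\frac1T-\frac1M\Big)-a,
\]
where $\Gamma$ is used only when $M>0$. The function $\lambda_{F,k}$ is the loss rate when exactly a fraction $F$ of the risky agents default, all of them have $Y=-k$, and the cap is inactive. Observe that
\begin{equation}\label{T}
T\ge s+A/2>g/2 .
\end{equation}
With $\lambda=\lambda_{F,k}$, and with $\theta,\chi$ formed from it by \eqref{levels}, direct computation gives
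\begin{gather}
(A+s)\lambda=F(\theta+k),\qquad \lambda'=\frac{F-\lambda}{T}=\frac{F(T-M)}{T^2},\qquad \lambda''=-\frac{2\lambda'}{T},\label{ids}\\
s\chi'=\chi-1+a\lambda+sg\lambda'=\chi-1-\lambda\Gamma .\label{slope}
\end{gather}
The first equality in \eqref{slope} holds for any differentiable $\lambda$.

We need one more identity. Suppose that $g,T,M>0$ and $1/T=1/M+a/(sg)$. Then
\begin{equation}\label{equiv}
s+\frac{(A+s-T)M}{T}<1\iff\frac1T<\frac{2s^2-a}{sg^2}.
\end{equation}
Indeed, the left inequality is $A+s-T<(1-s)(1-aT/(sg))$. This rearranges to $sg^2<T(sg-a(1-s))=T(2s^2-a)$.

\begin{lemma}\label{compare}
Let $e=1$ and $\theta(s_0)\le m$, and put $F=P(Y<\theta(s_0))\le1/2$. There is $k\le\eta$ such that $\lambda(s_0)=\lambda_{F,k}(s_0)$ and:
\begin{enumerate}
\item[i)] $\lambda(s)\ge\lambda_{F,k}(s)$ at every $s$ where the cap is inactive;
\item[ii)] $\lambda(s)\ge\min\{\lambda(s_0),\lambda_{F,k}(s)\}$ at every $s\ge s_0$.
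\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} Write $\lambda_0,\theta_0$ for the values at $s_0$. If $F=0$, then $\lambda_0=0$ and we take $k=\eta$. Otherwise define $k$ by $\lambda_0=\lambda_{F,k}(s_0)$. By \eqref{fp}, $(A+s_0)\lambda_0\le F(\theta_0+\eta)$, and so $k\le\eta$. The inequality $\lambda(s)\ge\lambda_{F,k}(s)$ is equivalent to
\begin{equation}\label{support}
(A+s)\lambda(s)\ge(A+s_0)\lambda_0+F\,(\theta(s)-\theta_0).
\end{equation}
For (i), take expectations in $(\theta-Y)^+\ge(\theta_0-Y)^++(\theta-\theta_0)1_{\{Y<\theta_0\}}$.

For (ii), we may suppose $\lambda(s)\le\lambda_0$. Then $\theta-\theta_0\le s-s_0\le b(s-s_0)$. So on $\{Y<\theta_0\}$,
\[
\min\{(\theta-Y)^+,(A+s)b\}\ge\min\{\theta_0-Y,(A+s_0)b\}+\theta-\theta_0 .
\]
Taking expectations again gives \eqref{support}. \eop

\noindent\textbf{Proof of Theorem \ref{main}(a):} Here $\rho\le1/2$, and so $\eta\le1<m$.

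\head{Step 1: $\theta$ crosses $m$ at most once, upwards.} The function $B$ is non-decreasing, and $B\le(m+\eta)/2<m$. If $\theta(s_0)\ge m$, then $Q(s_0)\le AB(s_0)<Am=Q(0)$. By concavity of $Q$, we get $Q(s)<Q(s_0)\le AB(s)$ for all $s>s_0$. Hence there is $s_c\le1/2$ with $\theta<m$ on $(0,s_c)$ and $\theta>m$ on $(s_c,1/2)$.

\head{Step 2: if $s<s_c$ and $\chi(s)\ge m$, the lower right derivative of $\chi$ at $s$ is positive.} At such a point $\chi>\max\{1,\theta\}$. In particular $g\lambda>0$, so $g>0$ and $\lambda>0$. Take $F$ and $k$ from Lemma \ref{compare} at this point. Then $F>0$ and $0<M\le s+\eta$. Since $g>0$, a lower bound for $\lambda$ that is exact at $s$ yields one for $\chi$. It suffices to show that the latter has positive derivative at $s$.

\emph{Case 1: $\eta\le0$.} The cap is never active, since $\theta\le s+Ab\le(A+s)b$. So $\lambda_{F,k}$ is a lower bound. From $M\le s$ and \eqref{T},
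\[
\Gamma\le sg\Big(\frac2{A+2s}-\frac1s\Big)-a=\frac{A}{A+2s}-1<0 .
\]
The derivative in \eqref{slope} is therefore positive.

\emph{Case 2: $A\le1$ and $0<\eta\le\eta_c$.} The function $\lambda_{F,k}$ is monotone. If it is non-decreasing, Lemma \ref{compare}(ii) gives a constant lower bound to the right of $s$. Then \eqref{slope} equals $\chi-1+a\lambda>0$.

Otherwise the lower bound is $\lambda_{F,k}$. Suppose that the derivative in \eqref{slope} is not positive. Then
\[
\lambda\Gamma\ge\chi-1>\max\{0,\theta-1\}.
\]
Since $\Gamma>0$, the equation $1/M_0=1/T-a/(sg)$ defines some $M_0\in(0,M)$. Keep $s$ and $F$ fixed, and regard $\lambda=FM/T$, $\theta$ and $\Gamma$ as functions of $M$. The quantity
\[
\lambda\Gamma+1-\theta=\frac FT\Big[M\Big(\frac{sg}T-1\Big)-sg\Big]+1-s
\]
is decreasing in $M$, because $sg<s<T$. It is positive at $M$, and hence also at $M_0$, where $\Gamma=0$. Thus $s+AFM_0/T<1$. Since $AF=A+s-T$, \eqref{equiv} and \eqref{T} give
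\[
\frac1{s+\eta}\le\frac1M<\frac1{M_0}=\frac1T-\frac a{sg}\le H(s).
\]
So $\eta>\eta^*\ge\eta_c$, a contradiction.

\head{Step 3.} Suppose that $s_0<s_1<s_c$ and $\chi(s_0)\ge m\ge\chi(s_1)$. Then $\chi$ attains its maximum over $[s_0,s_1]$ at a point of $[s_0,s_1)$, and this maximum is at least $m$. That contradicts Step 2. Together with Step 1, this shows that $\Lambda<m$ below some point and $\Lambda>m$ above it. Lemma \ref{reduce}(b) completes the proof. \eop

\noindent\textbf{Proof of Theorem \ref{main}(b):} A mixed ESS corresponds to the left end point of a component of $\{\Lambda<m\}$. It suffices to show that this set is an interval, possibly empty.

If $\rho\ge1$, then $e\le0$, and $\Lambda=\theta$ by \eqref{R1}. Further $J_s(m)$ is non-increasing in $s$. So $\{\theta<m\}=\{s:J_s(m)<m\}$ is an interval.

Now let $A>1$ and $0<\eta\le A/2$, and put $I=\{\theta<m\}$. Every pair $(F,k)$ given by Lemma \ref{compare} has $k\le A/2\le A(1-F)$, that is, $M\le T$. Hence on $I$ we have $\lambda\le1/2$ and $\theta+\eta\le A+s$, so the cap is inactive.

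Let $\theta^\circ$ be the default level obtained from \eqref{fp} with the cap removed. The preceding bound used only $(A+s)\lambda\le F(\theta+\eta)$ with $F\le1/2$, so it also holds for $\theta^\circ$ wherever $\theta^\circ<m$. By uniqueness, $\theta=\theta^\circ$ wherever one of them is below $m$. As in Lemma \ref{reduce}(c), it follows that $I=\{s:Q(s)>AE[(m-Y)^+]\}$. This is an interval, since $Q$ is concave.

On $I$, Lemma \ref{compare}(i) and $g>0$ show that $g\lambda$ is a pointwise maximum of functions $g\lambda_{F,k}$ with $M\le T$. By \eqref{T} and \eqref{ids},
\[
(g\lambda_{F,k})''=2\lambda_{F,k}'\,(2-g/T)\ge0 .
\]
Thus $\chi$ is convex on $I$, and $\{\Lambda<m\}=I\cap\{\chi<m\}$ is an interval. \eop

\subsection{Constructions}

By Lemma \ref{reduce}(b), a point at which $\Lambda-m$ passes from strictly positive to strictly negative values gives a mixed ESS. We specify the networks in the variables of \eqref{adm}.

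\head{Proof of Theorem \ref{main}(d):} In the first two cases we find $s_0\in(0,1/2)$ and $F\in(0,1/2)$ such that $\lambda=\lambda_{F,\eta}$ satisfies, at $s_0$,
\begin{equation}\label{pair}
g>0,\qquad\Gamma>0,\qquad\theta<1,\qquad g\lambda/s_0\le1+\eta .
\end{equation}
Given these, choose $\Delta$ slightly below $g\lambda/s_0$, so that $0<\chi(s_0)-1<\lambda\Gamma$. Put $m=\chi(s_0)$. Let $Y=-\eta$ with probability $F$ and $Y=m$ otherwise, and take $b$ large. Near $s_0$ we have $0<\theta<m$, so $\lambda_{F,\eta}$ solves \eqref{fp}. By \eqref{slope}, $\chi'(s_0)<0$, which gives a mixed ESS.

\emph{Case 1: $A>1$ and $0<\rho<1$.} Here $0<g<A$ and $\Gamma\ge A-1-sA/\eta$. Fix $s_0$ so small that this bound is positive. Then \eqref{pair} holds for all small $F$. Any $b\ge1+\eta$ will do, since $\theta+\eta<1+\eta<Ab$ near $s_0$. This proves the last sentence of (d).

\emph{Case 2: $A\le1$, $0<\rho<1$ and $\eta^*<\eta\le1$.} Choose $s=s_0$ with $1/M<H(s)$, where $M=s+\eta$. Define $T_0$ by $1/T_0=1/M+a/(sg)$. By \eqref{H} and \eqref{equiv},
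\[
T_0>s+A/2\qquad\text{and}\qquad s+(A+s-T_0)M/T_0<1 .
\]
Take $T$ slightly below $\min\{T_0,A+s\}$, and let $F=(A+s-T)/A\in(0,1/2)$. Then $\Gamma>0$, and $\theta=s+(A+s-T)M/T<1$ by continuity. Finally $g/s\le2A$, and so
\[
\frac{g\lambda}{s}\le\frac{A(s+\eta)}{s+A/2}\le1+\eta ,
\]
where the last step uses $A\le1$ and $\eta\le1$. Thus \eqref{pair} holds.

\emph{Case 3: $\rho\ge1$, or $A\le1$ and $1/2<\rho<1$.} Here $\eta>\max\{e,0\}$. Fix $m$ strictly between these two numbers, any $\Delta\in(0,e+\eta)$, and $b\ge\max\{e+\eta,(m+\eta)/A\}$. For small $s_0>0$, let
\[
P(Y=-\eta)=1-P(Y=m)=\frac{Q(s_0)}{A(m+\eta)} .
\]
This probability tends to $m/(m+\eta)<1/2$ as $s_0\to0$. We have $AB\equiv Q(s_0)$ and $Q'(0)=m-eA>0$. By Lemma \ref{reduce}(c), $\theta-m$ passes from positive to negative at $s_0$. If $e\le0$, then $\Lambda=\theta$. If $e=1$ and $A\le1$, then $\chi\le1+2sb<m$ near $s_0$. In both situations we have a mixed ESS.

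In all three cases $\eta>0$ and $m>0$, that is, $w(1+d)<v<w(1+u)$. \eop

The next lemma solves the clearing equation backwards.

\begin{lemma}\label{inverse}
Let $e=1$, and let $\lambda>0$ be a $C^2$ function on $[s_0,s_1]\subset[0,1/2]$. Put $\theta=s+A\lambda$. Assume that $\theta'>0$, and that
\[
\Phi:=\big((A+s)\lambda\big)'/\theta'
\]
is non-decreasing with values in $(0,1/2)$. Let $Y$ satisfy $P(Y\le\theta(s))=\Phi(s)$ on $[s_0,s_1]$, and have an atom of mass $\Phi(s_0)$ at
\[
y_0:=\theta(s_0)-(A+s_0)\lambda(s_0)/\Phi(s_0).
\]
If $Ab\ge\theta(s_1)-y_0$, then $\lambda$ solves \eqref{fp} on $[s_0,s_1]$, however the mass above $\theta(s_1)$ is distributed.
\end{lemma}

\noindent\textbf{Proof:} The functions $E[(\theta(s)-Y)^+]$ and $(A+s)\lambda(s)$ agree at $s_0$, and both have derivative $\Phi\theta'$. The cap does not bind, by the choice of $b$. \eop

\noindent\textbf{Proof of Theorem \ref{main}(c):} Let $f(x)=x^5\sin(1/x)$, with $f(0)=0$. This function is $C^2$, with $f'(0)=f''(0)=0$. It passes from positive to negative values infinitely often in every right neighbourhood of $0$.

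\head{Case A: $A>1$ and $\eta>A/2$, or $A\le1$ and $\eta^*<\eta\le1$.} We first find $s_0$ and $F\in(0,1/2)$ such that, with $\lambda=\lambda_{F,\eta}$ and $\Delta:=(g\lambda)'(s_0)$, the following hold at $s_0$:
\begin{equation}\label{seed}
g>0,\qquad\lambda'<0<\theta',\qquad0<\Delta<1+\eta,\qquad\chi>\max\{1,\theta\}.
\end{equation}
When $g>0$, we have $\Delta=\lambda(2-g/T+g/M)>0$ by \eqref{T}. By \eqref{ids}, $\theta'=(A+s-A\lambda)/T$.

If $A>1$, take any $s_0$, and take $F$ slightly above $\max\{0,1-\eta/A\}$. Then $F<1/2$, $A(1-F)<\eta$ and $\lambda(0)<1/2$. So $\lambda'<0$, $\lambda<1/2$, $\theta'>0$ and $\Delta<2\lambda<1$. Further,
\[
\chi-1>(g-2s_0)\lambda>0,\qquad \chi-\theta>(1-2s_0)(1-\lambda)>0 .
\]

If $A\le1$, take $(s_0,F)$ from Case 2 above. From $\Gamma>0$ and $a\ge0$ we get $M>T$, and so $\lambda'<0$. From $\theta<1$ and $g>0$ we get $A\lambda<1-s_0<A+s_0$, and so $\theta'>0$. Since $\chi'(s_0)=0$, \eqref{slope} gives $\chi=1+\lambda\Gamma>1>\theta$. This in turn gives $\Delta<g\lambda/s_0\le1+\eta$. Thus \eqref{seed} holds in both situations.

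Now put $m=\chi(s_0)$, and prescribe the new loss rate
\[
\lambda(s)=\frac{m-1+s\Delta+f(s-s_0)}{g(s)},\qquad s\ge s_0 .
\]
It has the same value and derivative at $s_0$ as $\lambda_{F,\eta}$. By the first identity in \eqref{ids}, the quantities of Lemma \ref{inverse} are $\Phi(s_0)=F$ and $y_0=-\eta$. At $s_0$ we have $4\lambda'+g\lambda''=0$, and therefore
\[
\Phi'\theta'=2\lambda'+\big(A(1-\Phi)+s\big)\lambda''=2\lambda'\,(1-2T/g)>0 .
\]
So Lemma \ref{inverse} applies on a short interval $[s_0,s_1]$, on which also $\theta<m$. Place the remaining mass, which exceeds $1/2$, at $m$, and take $b$ large. Then \eqref{adm} holds, and $\chi(s)=m+f(s-s_0)$ on $[s_0,s_1]$. This network has infinitely many mixed ESS.

\head{Case B: $A\le1$ and $\eta>1$.} Here we make use of the cap. Fix $m\in(1,\eta)$ and $\Delta\in(0,1)$, and put $\varphi=(Q+f)/A$. Then
\[
\varphi(0)=m,\qquad 0<\varphi'(0)=m/A-1,\qquad \varphi''(0)<0 .
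\]
Choose $\tau>0$ so small that $\varphi'$ is positive and decreasing on $[0,\tau]$, and that $b:=(m+\eta)/(A+\tau)$ satisfies $b\ge1+\eta$ and $m/(Ab)<1/2$.

Let $Y=m-L$. Here $L=0$ with probability $1-m/(Ab)$, and otherwise $L\in[Ab,(A+\tau)b]$, with
\[
P\big(L>(A+s)b\big)=\varphi'(s)/b\qquad\text{for }0\le s<\tau .
\]
Such a law exists because $\varphi'(0)<m/A$, and it satisfies \eqref{adm}. For $s\le\tau$,
\[
B(s)=\int_0^{(A+s)b}P(L>x)\,dx=m+\int_0^s\varphi'=\varphi(s).
\]
So $AB-Q=f$, and $\theta-m$ has the sign of $f$. For small $s$ we also have $\chi\le1+2sb<m$. Again there are infinitely many mixed ESS. \eop

\noindent\textbf{Proof of Theorem \ref{universal}:} The hypothesis means that $1<A<\eta$, and so $g>0$ on $[0,1/2]$. For $\mu>(A-1)/2$, put $\ell(s)=(\mu+s)/g(s)$. Then
\[
\ell'=\frac{A-1-2\mu}{g^2}<0,\qquad\big((A+s)\ell\big)''=2\ell'\Big(1-\frac{2(A+s)}g\Big)>0 .
\]
As $\mu\downarrow(A-1)/2$, we have $\ell(0)\to1/2$ and $\ell'(0)\to0$. Since $A<\eta$, we can fix $\mu$ such that
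\[
\ell(0)+A\ell'(0)>0\qquad\text{and}\qquad\eta_0:=\frac{A\ell(0)}{\ell(0)+A\ell'(0)}<\eta .
\]
For small $\zeta>0$, take $\Delta=\zeta$ and prescribe
\[
\lambda(s)=\zeta\,\ell(s)+\frac{\zeta^2}{g(s)}\,\pi\Big(\frac s{1-s}\Big),\qquad0\le s\le\tfrac12 .
\]
As $\zeta\to0$, the quantities of Lemma \ref{inverse} satisfy $\theta\to s$ in $C^2$, $\Phi/\zeta\to((A+s)\ell)'$ in $C^1$, and $y_0\to-\eta_0$. The function $((A+s)\ell)'$ is positive and has a positive derivative. So for small $\zeta$ the lemma applies on $[0,1/2]$, with $y_0>-\eta$, $\theta<1$ and
\[
\Phi(1/2)<\min\{\gamma,\ 1/2,\ \min\pi\}.
\]
Spread the remaining mass uniformly, in such a way that
\[
P(Y\le1+\zeta\mu+\zeta^2x)=x\qquad\text{for }\Phi(1/2)\le x\le1 .
\]
Then $Y$ has the unique median $1+\zeta\mu+\zeta^2/2>1$, and \eqref{adm} holds for large $b$. By \eqref{levels},
\[
\chi=1+\zeta\mu+\zeta^2\pi(\epsilon)>1>\theta .
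\]
Lemma \ref{reduce}(b) now gives $R^1>0$, $P_d\le\Phi(1/2)<\gamma$ and $q_\epsilon=P(Y\le\chi)=\pi(\epsilon)$. \eop

\end{document}
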